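# The Limits of Scoring Functions for Maximizing Precision at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for maximizing Precision@k (prec@k) maintain a scoring function and sort the data with it. Kar, Narasimhan and Jain (2015) gave a perceptron of this kind with mistake bound $4k/\gamma^2$, under a margin condition that involves all $n_+$ relevant points of a batch. They also identified a *weak* margin condition, which constrains only $k$ of these points and still permits a perfect ranking. We determine how far their guarantee can be extended to the weak margin by a deterministic learner with arbitrary scoring functions and unlimited computation.

Let $N$ be the optimal worst-case number of batches in which $r$ or more irrelevant points reach the top $k$, and let $z=(n_+-k)/r$. We prove that $\ln N=\Theta(\psi(z)/\gamma+\ln(1/\gamma))$, where $\psi(z)=z^{3/2}$ for $z\le1$ and $\psi(z)=1+\ln z$ otherwise. In particular, a single unconstrained relevant point forces $2^{\Omega(1/\gamma)}$ mistakes, whatever the model class.

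Over polynomial horizons the optimal loss per batch is $\min\{k,(n_+-k)/\gamma^{2/3}\}$, up to logarithmic factors. For linear scoring functions it is $\min\{k,(n_+-k)/\gamma\}$, which the original perceptron attains.

## 1 Introduction

Search engines, recommenders and tagging systems select a few items from a long list, and are judged by how many of the selected items are relevant. The prec@k measure records this for the first $k$ positions. Such systems usually score every item separately and return those with the highest scores.

Kar et al. [11] developed a margin theory for this problem. Their PERCEPTRON@K-AVG algorithm processes batches of points in the unit ball. Its cumulative loss is at most $4k/\gamma^2$ under the *$(k,\gamma)$-margin* condition, which asks that the average score of any $n_+-k+1$ positives exceed the score of every negative by $\gamma$. The condition that matches prec@k itself is their *weak $(k,\gamma)$-margin*, which asks only that some $k$ positives exceed every negative by $\gamma$. For this condition they gave a non-convex surrogate but no algorithm.

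One might hope to close this gap with a better update rule, a better surrogate, or a richer model such as a kernel machine or a neural network. Our aim is to find out how much all these changes together can achieve.

### 1.1 Our Contributions

Write $u=n_+-k$ for the number of positives in a batch that the weak margin leaves unconstrained.

**A lower bound for all scoring functions**: every deterministic learner that scores and sorts can be made to err on $(u+1)^{\Omega(1/\gamma)}$ consecutive batches. This holds even for $k=1$ and batches of three points. If $k\le n_+/2$, the learner can be made to fill its *entire* top $k$ with negatives on $(n_+/k)^{\Omega(1/\gamma)}$ consecutive batches.

**The exponent at every loss level**: for each $r\le k$, we determine up to absolute constants the logarithm of the optimal number of batches with loss at least $r$. For $r\ge u$ it is of order $(u/r)^{3/2}/\gamma+\ln(1/\gamma)$. The upper bound uses a random walk steered by a committee of models.

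**The room left for improving the perceptron**: under the weak margin, PERCEPTRON@K-AVG loses $O(u/\gamma)$ per batch in the long run. Over polynomial horizons, no linear learner improves on this by more than a logarithmic factor. Nonlinear scores gain a factor of $\gamma^{-1/3}$ when $k\ge u/\gamma$, and no more, again up to logarithms. Our construction also bounds the number of parameters needed by any convex surrogate.

**Paper Organization**: Section 2 defines the problem and states the main theorem. Section 3 constructs the hard instances, and Section 4 gives the matching algorithms. Section 5 derives the consequences for perceptrons and surrogates. All proofs are in the appendices.

### 1.2 Related Work

Direct optimization of prec@k goes back to Joachims [10], and we work in the framework of [11]. Chaudhuri and Tewari [5] analyze perceptrons for NDCG and average precision, with a lower bound of order $1/\gamma^2$ on fully separated data. We know of no published superpolynomial mistake bound for unrestricted scoring functions under the weak margin. Negative results for top-$k$ surrogates [14] and for generalized linear methods in agnostic classification [6] restrict the loss or the training method, which our main theorem does not.

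Raman et al. [13] and Pour et al. [12] characterize online learning with several correct answers. Their learners may depend arbitrarily on the whole instance, which here is the whole batch. Claim 16 shows that this freedom makes an exponential difference. Alon et al. [1] learn rankings from counterexamples and use Condorcet cycles in a lower bound. In our problem a mistake reveals only that *some* of several comparisons are wrong.

Several ingredients are borrowed. Forcing mistakes with counterexamples that each eliminate few targets is Angluin's method of approximate fingerprints [2]. Hanneke et al. [9] show that Helly-type obstructions of this kind, together with the Littlestone dimension, govern binary classification with restricted predictors. Our task is to find the size of the obstruction for prec@k. Splitting a learner into weighted copies is due to Auer and Long [3]. The committee argument combines a union bound over vetoes, familiar from supermajority voting [8], with Maurey's sampling argument and a likelihood-ratio bound of the kind used in adaptive data analysis [7]. Strengthening a margin with a kernel follows Beygelzimer et al. [4].

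## 2 Problem Formulation and Notation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. Fix integers $1\le r\le k<n_+$ and $b\ge n_++k$, and a margin $0<\gamma\le1/16$. Throughout,
$$u=n_+-k,\qquad m=u+r,\qquad z=u/r .$$
A *batch* is a list of $b$ labeled points of $\mathbb B$, exactly $n_+$ of them positive. A *stream* is a finite sequence of batches. A *scoring function* is any map $s:\mathbb B\to\mathbb R$. Its prec@k loss on a batch is the number of negatives among the $k$ points of highest score. Ties favor the earlier position in the list. Our upper bounds hold for any tie-breaking rule.

**Definition 1** (Weak margin [11]). A stream has *weak $(k,\gamma)$-margin* if there is a $w^*\in\mathbb B$ such that every batch contains $k$ positives $x^+$ with $\langle w^*,x^+-x^-\rangle\ge\gamma$ for all negatives $x^-$ of that batch.

As in the mistake bounds of [11], the vector $w^*$ is common to all batches, while the separating threshold may vary between them.

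**Definition 2** (Scoring learner). A *scoring learner* chooses a scoring function $s_t$ deterministically from the first $t-1$ labeled batches. It then suffers the loss $\Delta_t$ of $s_t$ on batch $t$. The learner is *linear* if every $s_t$ is linear. Round $t$ is an *$r$-mistake* if $\Delta_t\ge r$.

Let $N^{\rm any}$ be the least $N$ such that, in every dimension, some scoring learner makes at most $N$ $r$-mistakes on every stream with weak $(k,\gamma)$-margin. Define $N^{\rm lin}$ in the same way for linear learners. For $a\in\{3/2,2\}$, put
$$\psi_a(z)=\begin{cases}z^a&z\le1,\\ 1+\ln z&z\ge1.\end{cases}$$

**Theorem 3.** *With absolute implied constants,*
$$\ln N^{\rm any}=\Theta\Big(\frac{\psi_{3/2}(z)}{\gamma}+\ln\frac1\gamma\Big),\qquad \ln N^{\rm lin}=\Theta\Big(\frac{\psi_{2}(z)}{\gamma^2}+\ln\frac1\gamma\Big).$$

The lower bounds are Theorem 9 and the upper bounds are Theorem 12. Figure 1 summarizes them.

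| Scoring functions | Exponent for $z\ge1$ | Exponent for $z\le1$ | $N$ is polynomial in $1/\gamma$ iff |
|---|---|---|---|
| linear | $(1+\ln z)/\gamma^2$ | $z^2/\gamma^2$ | $z=O\big(\gamma\sqrt{\ln(1/\gamma)}\big)$ |
| arbitrary | $(1+\ln z)/\gamma$ | $z^{3/2}/\gamma$ | $z=O\big((\gamma\ln(1/\gamma))^{2/3}\big)$ |

*Figure 1: The order of $\ln N$ under the weak margin, omitting the additive term $\ln(1/\gamma)$.*

## 3 A Family of Hard Instances for prec@k

We seek a finite family of batches with two properties:

1. every scoring function has loss at least $r$ on some batch of the family;
2. every subfamily that is not very large has a weak margin.

Proofs for this section are in Appendix A.

### 3.1 Challenges and Traps

We first isolate the part of a batch that is responsible for an $r$-mistake.

**Definition 4** (Challenge). A *challenge* $(x;x_1,\dots,x_m)$ consists of a *head* $x\in\mathbb B$ and $m$ *tails* $x_j\in\mathbb B$, with repetitions allowed. Its *steps* are $v_j=x_j-x$. A scoring function $s$ *misranks* it if $s(x_j)\le s(x)$ for all $j$. A vector $w$ *$(\rho,\eta)$-passes* it if $\langle w,v_j\rangle\ge\eta$ for at least $\rho$ indices $j$, and *$(\rho,\eta)$-fails* it otherwise.

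**Claim 5.** *(a) From a labeled batch on which $s$ has loss at least $r$, one can extract a challenge that $s$ misranks and that is $(r,\gamma)$-passed by every $w^*$ realizing the weak margin on that batch.*

*(b) Every challenge in $\mathbb R^d$ has an associated batch in $\mathbb R^{d+1}$ with the following properties. If $x\mapsto s(0,x)$ misranks the challenge, then $s$ has loss at least $r$ on the batch. If $w\in\mathbb B$ $(r,2\gamma)$-passes the challenge, then $(\sqrt3/2,w/2)$ realizes the weak $(k,\gamma)$-margin on the batch.*

**Definition 6** (Trap). An *$(\eta,\varepsilon)$-trap* consists of a finite nonempty set $S\subset\mathbb B$, a distribution $Q$ on $\mathbb B$, and, for each $x\in S$, a challenge with head $x$ and tails in $S$. Each of these challenges is $(r,\eta)$-failed by $w\sim Q$ with probability at most $\varepsilon$.

Every scoring function attains a maximum on $S$, and it misranks the challenge headed by a maximizer. This is why a trap defeats all model classes at once.

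Both of our traps are built from queues. Take a table with $L$ rows, and give each cell $f$ its own standard basis vector $e_f$. Mark one uniformly random cell in each row, independently. Let $Q$ be the law of the unit vector
$$w=L^{-1/2}\sum_{f\text{ marked}}e_f .$$
A *queue* is a sequence $c=(c_1,\dots,c_H)$ of distinct cells. We represent it by the point
$$P(c)=H^{-3/2}\sum_{i=1}^H i\,e_{c_i}\in\mathbb B .$$
*Pushing* a cell $f\notin\{c_2,\dots,c_H\}$ gives the queue $c\cdot f=(c_2,\dots,c_H,f)$, and
$$P(c\cdot f)-P(c)=H^{-3/2}\Big(He_f-\sum_{i=1}^He_{c_i}\Big).\tag{1}$$
This vector has norm at most $2/\sqrt H$.

### 3.2 The Reward Queue

When $z\ge1$, only a $1/(1+z)$ fraction of the tails must improve on the head. We let a queue hold one cell from each row, and offer every possible replacement for its oldest cell. One of the replacements is marked. By (1), pushing it raises the score unless the queue already consists mostly of marked cells.

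**Claim 7.** *Let $z\ge1$, $q=\lfloor1+z\rfloor$ and $L\ge1$. There is a $\big(\frac1{4L},\,q^{-L/8}\big)$-trap in dimension $qL$ whose steps have norm at most $2/\sqrt L$.*

### 3.3 The Penalty Queue

When $z<1$, most tails must improve on the head. We reverse the sign of $P$, so that a marked cell carries a penalty which fades as the cell ages. Pushing an unmarked cell then raises the score, provided that many marked cells are in the queue. To ensure this, the queue covers three quarters of the table.

**Claim 8.** *Let $z<1$, $q=\lceil1+1/z\rceil$ and $L\ge1$. There is a $\big(\frac1{11q^{3/2}L},\,e^{-L/8}\big)$-trap in dimension $4qL$ whose steps have norm at most $2/\sqrt{3qL}$.*

### 3.4 The Lower Bound

We take $L$ as large as the margin allows. Against a linear learner the short steps can also be stretched to unit length, which permits a larger $L$.

**Theorem 9.** *There is an absolute constant $0<c\le1$ such that the following holds in a suitable dimension. For every scoring learner, there is a stream with weak $(k,\gamma)$-margin, of length at least*
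$$\exp\big(c\,\psi_{3/2}(z)/\gamma+c\ln(1/\gamma)\big),$$
*on which every round is an $r$-mistake. For linear learners, $\psi_{3/2}(z)/\gamma$ can be replaced by $\psi_2(z)/\gamma^2$.*

The proof also applies to a randomized learner when each batch may depend on the function currently deployed. It does not cover random choices that are hidden from the stream, or i.i.d. streams.

## 4 Matching Algorithms for prec@k

We now show that no trap is substantially better than these two, and turn this fact into an algorithm. Proofs for this section are in Appendix B.

Fix an integer $1\le\rho<m$, a number $\eta>0$, and a finitely supported distribution $Q$ on $\mathbb B$ with mean $\mu$. For $n\ge1$, define
$$\zeta=\frac{m-\rho}{\rho},\qquad p=\Big\lceil\frac1{2\zeta}\Big\rceil,\qquad \varepsilon_n=\frac{(1+2\zeta)^{-n}}{2pn}.\tag{2}$$

The idea, for small $\zeta$, is as follows. A vector that passes a challenge objects to at most a $\zeta$ fraction of its steps. A committee of $p$ independent draws from $Q$ can therefore agree on a step, and one member changes the probability of that step by a factor of at most $1+2\zeta$. The committee's average lies within $O(\sqrt\zeta)$ of $\mu$. Starting from the best point for $\mu$, it can gain $\eta$ per step for only $O(\sqrt\zeta/\eta)$ steps, after which some member must fail. Multiplying the number of steps by the influence per step gives the exponent $\zeta^{3/2}/\eta$.

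**Lemma 10** (Committee walk). *Consider a set of states. Each state $\sigma$ has successors $\sigma^1,\dots,\sigma^m$ and carries a challenge with steps $v_1(\sigma),\dots,v_m(\sigma)$. Suppose that $w\sim Q$ $(\rho,\eta)$-fails each of these challenges with probability at most $\varepsilon_n$. Then from any state $\sigma_0$ there are a path $\sigma_{t+1}=\sigma_t^{j_t}$, $0\le t<n$, and a vector $\bar w$ such that*
$$\|\bar w-\mu\|<2/\sqrt p\qquad\text{and}\qquad\langle\bar w,v_{j_t}(\sigma_t)\rangle\ge\eta\ \text{ for all }t<n .$$

Call a scoring function *$\varepsilon$-safe* if every challenge that it misranks is $(\rho,\eta)$-failed by $w\sim Q$ with probability greater than $\varepsilon$.

**Theorem 11.** *(a) There is an $\varepsilon_n$-safe scoring function with $n=\lceil8/(\eta\sqrt p)\rceil$.*

*(b) There is an $\varepsilon_n$-safe linear scoring function with $n=\lceil16/(\eta^2p)\rceil$.*

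Algorithm 1 keeps a weighted pool of perceptron-like vectors and ranks with a function that is safe for the pool. Here $\Pi$ denotes Euclidean projection onto $\mathbb B$.

> **Algorithm 1: COMMITTEE@K**
>
> Set $\rho=r-\lfloor\gamma r\rfloor$ and $\eta=\gamma/2$. The initial pool contains the vector $0$ with weight $1$. In each round:
>
> 1. Let $Q$ be the pool with normalized weights. Rank the batch with the function given by Theorem 11(a), or by Theorem 11(b) in the linear variant.
> 2. If $\Delta_t<r$, leave the pool unchanged and go to the next round.
> 3. Extract a challenge with steps $v_1,\dots,v_m$ by Claim 5(a).
> 4. Replace each pool vector $w$ that $(\rho,\eta)$-fails the challenge by the $m$ children $\Pi(w+\frac\gamma8v_j)$. Each child receives $\frac1{2m}$ times the weight of $w$.

**Theorem 12.** *There is an absolute constant $C\ge1$ such that, in any dimension and on any stream with weak $(k,\gamma)$-margin, Algorithm 1 makes at most*
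$$\exp\big(C\,\psi_{3/2}(z)/\gamma+C\ln(1/\gamma)\big)$$
*$r$-mistakes. The linear variant satisfies the same bound with $\psi_2(z)/\gamma^2$ in place of $\psi_{3/2}(z)/\gamma$.*

Algorithm 1 shows that the lower bounds are tight, but it is not efficient: the function in Theorem 11(a) is obtained by ordering a net of the ball. We leave open whether a polynomial-time scoring learner can reach the threshold $z\approx\gamma^{2/3}$.

## 5 Consequences for Perceptrons and Surrogates

We now return to the cumulative loss studied in [11]. Proofs for this section are in Appendix C. Let $V_T^{\rm any}$ and $V_T^{\rm lin}$ be the minimax values of $\frac1T\sum_{t\le T}\Delta_t$ under the weak $(k,\gamma)$-margin, in the worst dimension.

**Corollary 13.** *If $(k/\gamma)^{2C}\le T\le e^{c/\gamma}$, then*
$$V_T^{\rm any}=\Theta\Big(\min\Big\{k,\frac{n_+-k}{(\gamma\ln T)^{2/3}}\Big\}\Big),\qquad V_T^{\rm lin}=\Theta\Big(\min\Big\{k,\frac{n_+-k}{\gamma\sqrt{\ln T}}\Big\}\Big).$$

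The mistake bound of [11] lets us compare their algorithm with these rates.

**Claim 14.** *Under the weak $(k,\gamma)$-margin, PERCEPTRON@K-AVG satisfies*
$$\sum_{t\le T}\Delta_t\le\frac{8k}{\gamma^2}+\frac{6uT}\gamma .$$
*When run with the kernel $\exp(\lambda(\langle x,x'\rangle-1))$, where $\lambda=\ln(2u+2)/\gamma$, it satisfies $\sum_{t\le T}\Delta_t\le4k(2u+2)^{4/\gamma}$ for all $T$.*

In the range of Corollary 13, the original perceptron is thus within a factor $O(\sqrt{\ln T})$ of the best linear learner. By Theorem 9 with $r=1$, the exponent $4/\gamma$ of the kernel version is optimal among all scoring learners, up to a constant factor.

Traps also limit convex surrogates, however they are optimized.

**Corollary 15.** *There is an absolute constant $c'>0$ such that the following holds in a suitable input dimension. Let $(s_\theta)$ be any family of scoring functions indexed by a convex subset of $\mathbb R^D$. For each batch $B$, let $\ell(\theta;B)$ be convex in $\theta$ and at least the prec@k loss of $s_\theta$ on $B$. Suppose that every stream with weak $(k,\gamma)$-margin admits a $\theta$ with $\ell(\theta;B)<r$ on all its batches. Then*
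$$D+1\ge\exp\big(c'\psi_{3/2}(z)/\gamma-1\big).$$

Finally, the exponential cost comes from scoring points separately. A standard voting argument avoids it when the learner may compare the points of a batch.

**Claim 16.** *For $k=1$, there is a deterministic learner that selects a point after seeing the unlabeled batch and makes at most $32(n_++1)\gamma^{-2}\ln(2n_+/\gamma)$ mistakes under the weak margin.*

With two positives and one negative per batch, this is $O(\gamma^{-2}\ln(1/\gamma))$, whereas every scoring learner can be forced to make $2^{\Omega(1/\gamma)}$ mistakes.

## A Proofs from Section 3

### A.1 Proof of Claim 5

(a) The top $k$ positions contain at most $k-r$ positives, so at least $n_+-k+r=m$ positives lie outside them. Take any $m$ of these as tails, and any negative in the top $k$ as head. Then $s$ misranks the challenge. Only $u$ positives are not among the $k$ that $w^*$ separates. Hence at least $m-u=r$ tails exceed the head by $\gamma$ under $w^*$.

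(b) List $b-n_+$ negatives equal to $(0,x)$, then the $m$ positives $(0,x_j)$, then $k-r$ positives equal to $(1,0)$. The number of positives is $m+k-r=n_+$.

If the challenge is misranked, every negative precedes every $(0,x_j)$ in the ranking. There are at least $k$ negatives, so no positive $(0,x_j)$ reaches the top $k$. The top $k$ therefore contains at most $k-r$ positives.

Now let $w$ pass the challenge, and put $w^*=(\sqrt3/2,w/2)$, which has norm at most $1$. At least $r$ of the points $(0,x_j)$ exceed the negatives by $\gamma$. The negatives have score at most $1/2$, and the $k-r$ copies of $(1,0)$ have score $\sqrt3/2\ge1/2+\gamma$. This gives $k$ separated positives. ∎

### A.2 Proof of Claim 7

Use a table with $q$ columns and rows indexed by $\mathbb Z_L$, and let $H=L$. Call a queue *cyclic* if, for some $t$, each $c_i$ lies in row $t+i$. Let $S=\{P(c):c\text{ cyclic}\}$.

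Pushing any of the $q$ cells $f$ in the row of $c_1$ gives another cyclic queue. Since $qr\le m$, we can form a challenge with head $P(c)$ whose tails are the points $P(c\cdot f)$, each appearing at least $r$ times.

Let $A$ be the number of marked cells in $c$. One of the $q$ choices of $f$ is marked, and for this choice (1) gives
$$\langle w,P(c\cdot f)-P(c)\rangle=\frac{L-A}{L^2}.$$
Thus $w$ $(r,\frac1{4L})$-passes unless $A>3L/4$. The variable $A$ is binomial with parameters $L$ and $1/q$. Markov's inequality gives
$$\Pr[A>3L/4]\le q^{-3L/4}\,\mathbb E\,q^A=q^{-3L/4}(2-1/q)^L\le q^{-L/8}.$$
The last step uses $2-1/q\le q^{5/8}$. This holds by direct calculation for $q=2,3$, and $q^{5/8}>2$ for $q\ge4$. The bound on the steps follows from (1). ∎

### A.3 Proof of Claim 8

Use a table with $L$ rows and $4q$ columns, and let $H=3qL$. Let $S=\{-P(c):c\text{ a queue}\}$.

Exactly $qL$ cells lie outside a queue $c$, so some row contains $q$ such cells $f_1,\dots,f_q$. Since $qu\ge m$, we can form a challenge with head $-P(c)$ whose tails are taken from the points $-P(c\cdot f_i)$, each appearing at most $u$ times.

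At most one $f_i$ is marked, because these cells share a row. At least $m-u=r$ tails therefore come from unmarked cells. Let $A$ be the number of marked cells in $c$. By (1), the step $v$ to any such tail satisfies
$$\langle w,v\rangle=\frac{A}{H^{3/2}\sqrt L}.$$
If $A\ge L/2$, this is at least $1/(2\cdot3^{3/2}q^{3/2}L)\ge1/(11q^{3/2}L)$.

The variable $A$ is a sum of $L$ independent indicators, one for each row, and $\mathbb EA=H/(4q)=3L/4$. Hoeffding's inequality gives $\Pr[A<L/2]\le e^{-L/8}$. The bound on the steps follows from (1). ∎

### A.4 Proof of Theorem 9

**From traps to streams.** Take an $(\eta,\varepsilon)$-trap with $\eta\ge2\gamma$. In round $t$, choose $x\in S$ maximizing $s_t(0,x)$, and present the batch associated with its challenge. By Claim 5(b), the round is an $r$-mistake.

Continue for $M=\lceil1/\varepsilon\rceil-1$ rounds. The challenges were chosen without reference to $w$, and $M\varepsilon<1$. By the union bound, some $w\in\mathbb B$ passes all of them. By Claim 5(b), the stream has weak $(k,\gamma)$-margin. Its length satisfies $M+1\ge1/\varepsilon$.

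Suppose that the learner is linear and all steps of the trap have norm at most $\delta$. Replace each chosen challenge by $(0;v_1/\delta,\dots,v_m/\delta)$. A linear function that misranks the original also misranks the replacement, and the margin becomes $\eta/\delta$. So for linear learners it suffices that $\eta/\delta\ge2\gamma$.

**Choice of parameters.** The following values of $L$ make the available margin at least $2\gamma$.

| Case | Available margin | $L$ | $\ln(1/\varepsilon)$ |
|---|---|---|---|
| $z\ge1$, arbitrary | $1/(4L)$ | $\lfloor(8\gamma)^{-1}\rfloor$ | $(L/8)\ln q$ |
| $z\ge1$, linear | $1/(8\sqrt L)$ | $\lfloor(16\gamma)^{-2}\rfloor$ | $(L/8)\ln q$ |
| $z<1$, arbitrary | $1/(11q^{3/2}L)$ | $\lfloor(22q^{3/2}\gamma)^{-1}\rfloor$ | $L/8$ |
| $z<1$, linear | $1/(13q\sqrt L)$ | $\lfloor(26q\gamma)^{-2}\rfloor$ | $L/8$ |

Write $E=\psi_{3/2}(z)/\gamma$ in the arbitrary case and $E=\psi_2(z)/\gamma^2$ in the linear case. For $z\ge1$ we have $L\ge1$ and $q\ge\max\{2,z\}$. For $z<1$ we have $q\le3/z$. Hence, for an absolute constant $c_1>0$,
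$$\ln(M+1)\ge\ln(1/\varepsilon)\ge c_1E-\tfrac18.\tag{3}$$
If $L=0$, this holds with the empty stream and $\varepsilon=1$.

**The additive term.** We use the classical construction. For $t\le\lfloor\gamma^{-2}\rfloor$, choose a sign $\xi_t$ with $s_t(0,\xi_te_t)\ge s_t(0,-\xi_te_t)$. Present the batch of the challenge whose head is $\xi_te_t$ and whose tails all equal $-\xi_te_t$. Every round is an $r$-mistake, and $w=-\gamma\sum_t\xi_te_t\in\mathbb B$ $(r,2\gamma)$-passes every challenge.

Let $M'$ be the length of the longer of the two streams. Then $M'\ge1/\gamma\ge16$, so (3) gives $2\ln M'\ge\ln(M'+1)+\frac18\ge c_1E$. Therefore $3\ln M'\ge c_1E+\ln(1/\gamma)$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 10

If $w$ passes the challenge at $\sigma$, say that it *vetoes* the indices $j$ with $\langle w,v_j(\sigma)\rangle<\eta$. If $w$ fails the challenge, it vetoes nothing. In both cases it vetoes at most $m-\rho=\zeta\rho$ indices.

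Draw $w_1,\dots,w_p$ independently from $Q$. Walk for $n$ steps from $\sigma_0$, each time choosing uniformly among the indices that no $w_i$ vetoes. The number of available indices is at least
$$m-p\zeta\rho=\rho-(p-1)\zeta\rho>\rho/2,$$
so the walk is well defined. Let $F_i$ be the event that $w_i$ fails the challenge at one of $\sigma_0,\dots,\sigma_{n-1}$.

To bound $\Pr[F_i]$, consider a second walk that ignores the vetoes of $w_i$. Fix the committee and a state, and let $J\subseteq J'$ be the sets of indices available to the two walks. Then $|J'|\le|J|+\zeta\rho$ and $|J|>\rho/2$, so
$$\frac1{|J|}\le\frac{1+2\zeta}{|J'|}.$$
Given the committee, each sequence of $n$ indices is therefore at most $(1+2\zeta)^n$ times as likely in the first walk as in the second.

The event $F_i$ is determined by the committee and the index sequence. The second walk is independent of $w_i$, so for that walk $F_i$ has probability at most $n\varepsilon_n$. For the first walk we obtain
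$$\Pr\Big[\bigcup_iF_i\Big]\le p\,(1+2\zeta)^n\,n\varepsilon_n=\frac12 .$$

Let $\bar w=\frac1p\sum_iw_i$. Since $\mathbb E\|\bar w-\mu\|^2\le1/p$, the event $\|\bar w-\mu\|\ge2/\sqrt p$ has probability at most $1/4$. Some outcome therefore avoids this event and all the $F_i$. In that outcome, every member passes every challenge on the path and vetoes none of the chosen indices. Thus $\langle w_i,v_{j_t}(\sigma_t)\rangle\ge\eta$ for all $i$ and $t$. Averaging over $i$ finishes the proof. ∎

### B.2 Proof of Theorem 11

(a) Let $G\subset\mathbb B$ be a finite set, and let $\pi:\mathbb B\to G$ satisfy $\|\pi(x)-x\|\le\eta/4$ for all $x$. Call a challenge *cheap* if $w\sim Q$ $(\rho,\eta/2)$-fails it with probability at most $\varepsilon_n$.

We claim that every nonempty $S\subseteq G$ contains a point that heads no cheap challenge with tails in $S$. Suppose not. Take $S$ as the set of states, give each point such a challenge, and let its successors be the tails. Apply Lemma 10 with margin $\eta/2$, starting at a point $\sigma_0$ that maximizes $\langle\mu,\cdot\rangle$ on $S$. The steps along the path sum to $\sigma_n-\sigma_0$, so
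$$\frac{n\eta}2\le\langle\bar w,\sigma_n-\sigma_0\rangle\le\langle\bar w-\mu,\sigma_n-\sigma_0\rangle<\frac4{\sqrt p}.$$
This contradicts the choice of $n$ and proves the claim.

Applying the claim repeatedly, enumerate $G$ as $g_1,g_2,\dots$ so that $g_i$ heads no cheap challenge with tails in $\{g_i,g_{i+1},\dots\}$. Define $s(x)=-i$ when $\pi(x)=g_i$.

If $s$ misranks $(x;x_1,\dots,x_m)$, then the rounded challenge $(\pi(x);\pi(x_1),\dots,\pi(x_m))$ is not cheap. Rounding changes each step by at most $\eta/2$ in norm. Hence every $w\in\mathbb B$ that $(\rho,\eta/2)$-fails the rounded challenge also $(\rho,\eta)$-fails the original. So $s$ is $\varepsilon_n$-safe.

(b) Suppose that no linear function is safe. Then every $\theta\in\mathbb R^d$ has a challenge with $\langle\theta,v_j(\theta)\rangle\le0$ for all $j$ and failure probability at most $\varepsilon_n$. Take $\mathbb R^d$ as the set of states, with successors $\theta^j=\theta+\frac\eta4v_j(\theta)$. Apply Lemma 10 from $\theta_0=\mu$. For the step $v=v_{j_t}(\theta_t)$, which has norm at most $2$,
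$$\|\theta_{t+1}-\bar w\|^2=\|\theta_t-\bar w\|^2+\frac\eta2\langle\theta_t-\bar w,v\rangle+\frac{\eta^2}{16}\|v\|^2\le\|\theta_t-\bar w\|^2-\frac{\eta^2}4 .$$
Summing gives $n\eta^2/4\le\|\mu-\bar w\|^2<4/p$, which contradicts the choice of $n$. ∎

### B.3 Proof of Theorem 12

Let $\varepsilon=\varepsilon_n$ be the safety level used by the algorithm. It does not depend on $Q$. At each $r$-mistake, vectors carrying more than an $\varepsilon$ fraction of the weight are replaced by children of half their total weight. After $N$ such mistakes, the weight of the pool is therefore at most $e^{-\varepsilon N/2}$.

For a lower bound on the weight, call the initial vector *good*. Call the $j$-th child of a good vector $w$ good if $\langle w^*,v_j\rangle\ge\gamma$ and $\langle w,v_j\rangle<\gamma/2$. At least $r$ indices satisfy the first inequality, and at most $\rho-1$ violate the second. So a good vector that is replaced has at least $r-\rho+1>\gamma r$ good children.

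Projection does not increase the distance to $w^*$. A good child $w'$ of $w$ thus satisfies
$$\|w'-w^*\|^2\le\|w-w^*\|^2-2\cdot\frac\gamma8\cdot\frac\gamma2+\frac{\gamma^2}{64}\cdot4=\|w-w^*\|^2-\frac{\gamma^2}{16}.$$
Hence good vectors have depth at most $16/\gamma^2$ in the tree of replacements.

Put $K=2m/(\gamma r)=2(1+z)/\gamma$. The sum of $\text{weight}\times K^{\text{depth}}$ over the good vectors in the pool starts at $1$ and never decreases. The weight of the pool is therefore always at least $K^{-16/\gamma^2}$. Comparing the two bounds gives
$$N\le\frac{32\ln K}{\gamma^2\varepsilon}.\tag{4}$$

It remains to estimate $\varepsilon$. With $h=\lfloor\gamma r\rfloor$ we have $\zeta=(u+h)/(r-h)$. Since $u\ge1$,
$$\gamma<\zeta\le\frac{z+\gamma}{1-\gamma}\le4\max\{z,\gamma\}.$$
In particular $p\le1/\gamma$. The two variants use $n=\lceil16/(\gamma\sqrt p)\rceil$ and $n=\lceil64/(\gamma^2p)\rceil$. In both cases $\ln(2pn)=O(\ln(1/\gamma))$.

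Next, $1/p\le\min\{1,2\zeta\}$. Also $\ln(1+2\zeta)$ is at most $2\zeta$ for $\zeta\le1$, and at most $\ln(3\zeta)$ for $\zeta\ge1$. For the two variants, respectively, this gives
$$n\ln(1+2\zeta)=O\Big(1+\frac{\psi_{3/2}(\zeta)}\gamma\Big)\qquad\text{and}\qquad n\ln(1+2\zeta)=O\Big(1+\frac{\psi_2(\zeta)}{\gamma^2}\Big).$$
The function $\psi_a$ is increasing and satisfies $\psi_a(4y)\le16\psi_a(y)$. Hence $\psi_a(\zeta)\le16(\psi_a(z)+\gamma^a)$. Finally, $\ln\ln K\le\ln K=O(\psi_a(z)+\ln(1/\gamma))$. Substituting these estimates into (2) and (4) proves the theorem. ∎

## C Proofs from Section 5

### C.1 Proof of Corollary 13

Let $(a,g)=(3/2,\gamma)$ for arbitrary learners and $(a,g)=(2,\gamma^2)$ for linear learners.

For the lower bound, put $y=(g\ln T/c)^{1/a}\le1$ and $r=\min\{k,\lfloor u/y\rfloor\}\ge1$. Then $z\ge y$, so $c\,\psi_a(z)/g\ge\ln T$. Theorem 9 forces $T$ consecutive $r$-mistakes. The average loss is at least $r\ge\frac12\min\{k,u/y\}$.

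For the upper bound, put $y=(g\ln T/(2C))^{1/a}\le1$ and $r=\lceil u/y\rceil\le2u/y$. If $r>k$, the trivial bound $k$ suffices. Otherwise $z\le y$, and Theorem 12 allows at most $\sqrt T\,\gamma^{-C}\le T/k$ $r$-mistakes. Each costs at most $k$, and every other round costs at most $r-1$. The average loss is at most $r\le\min\{k,2u/y\}$. ∎

### C.2 Proof of Claim 14

We use the following result of [11]. If all points have norm at most $1$, then for every $w$, PERCEPTRON@K-AVG satisfies
$$\sum_{t\le T}\Delta_t\le\bigg(2\sqrt k\,\|w\|+\Big(\sum_{t\le T}\ell^{\rm avg}_t(w)\Big)^{1/2}\bigg)^2.\tag{5}$$
Here $\ell_t^{\rm avg}(w)$ is the maximum of $\Delta(1+\alpha-\beta)$ over all selections of $k$ points of batch $t$. In this expression $\Delta$ is the number of selected negatives, $\alpha$ is their mean score, and $\beta$ is the mean score of the $u+\Delta$ unselected positives. The expression is $0$ when $\Delta=0$. The bound applies in any Hilbert space, since $w$ and a finite stream span a finite-dimensional subspace.

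For any selection, at least $\Delta$ of the unselected positives are among the $k$ that $w^*$ separates.

Take $w=w^*/\gamma$. Each separated positive has score at least $\alpha+1$, and every other positive has score at least $\alpha-2/\gamma$. Hence
$$\Delta(1+\alpha-\beta)\le\Delta\,\frac{u(1+2/\gamma)}{u+\Delta}\le\frac{3u}\gamma .$$
The first assertion follows from (5) and $(x+y)^2\le2x^2+2y^2$.

In the kernel's feature space, all points have norm at most $1$. The function $f(x)=\exp(\lambda(\langle w^*,x\rangle+1))$ is $e^{2\lambda}$ times the feature vector of $w^*$, so $\|f\|\le e^{2\lambda}$. Let $F\ge1$ be its largest value on the negatives of a batch. Separated positives have $f\ge(2u+2)F$, and $f$ is positive everywhere. For $\Delta\ge1$, we get
$$\beta\ge\frac{\Delta}{u+\Delta}(2u+2)F\ge2F\ge1+\alpha .$$
Thus $\ell^{\rm avg}_t(f)\le0$. The surrogate is nonnegative, so it vanishes, and (5) gives the bound $4ke^{4\lambda}$. ∎

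### C.3 Proof of Corollary 15

Take the trap used against arbitrary learners in Appendix A.4, and let $c'=c_1$. If $L=0$ there, the conclusion is immediate from (3). Otherwise let $B_x$ be the batch associated with the challenge headed by $x\in S$. The finitely many sets $U_x=\{\theta:\ell(\theta;B_x)<r\}$ are convex.

Suppose that $D+1<1/\varepsilon$. By the union bound and Claim 5(b), any collection of at most $D+1$ of these batches has weak $(k,\gamma)$-margin. The corresponding sets $U_x$ therefore intersect. By Helly's theorem, some $\theta$ lies in every $U_x$.

But $s_\theta$ has loss at least $r$ on $B_x$ when $x$ maximizes $s_\theta(0,\cdot)$ over $S$. This contradicts the upper bounding property of $\ell$. Hence $D+1\ge1/\varepsilon$, and (3) finishes the proof. ∎

### C.4 Proof of Claim 16

Here $r=\rho=1$ and $m=n_+$. Keep a pool as in Algorithm 1. Each pool vector casts its weight for a point of the batch that it scores highest, and the learner selects a point with the largest vote.

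If the selected point is negative, none of the $n_+$ positives received more weight than it did. So at least a $1/(n_++1)$ fraction of the weight voted for negatives. For each such voter, form the challenge whose head is the point it voted for and whose tails are all the positives. The voter $(1,\gamma/2)$-fails this challenge, and $w^*$ $(1,\gamma)$-passes it. Replace the voter by its children for this challenge, as in Algorithm 1.

The derivation of (4) does not require different vectors to use the same challenge. It therefore applies with $\varepsilon=1/(n_++1)$ and $K=2n_+/\gamma$. ∎
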